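# Horizon-Free Guarantees for Learned Lyapunov Density Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A Lyapunov density model (LDM) certifies that a system can be kept in the high-density region of its training data forever. For *learned* LDMs, the guarantee stated by Kang et al. (2022) weakens at every time step and scales with a recoverability coefficient. Can a model that is accurate only on average certify an infinite trajectory? We show that it can, and determine the cost. On countable spaces, clipped fitted iteration with regression error $\varepsilon$ turns a certified density level $c$ into the guarantee $\sqrt{c^2-2\varepsilon}$ at all times, and the constant 2 is sharp. For Lipschitz, incrementally stabilizable systems on continuous spaces, we prove horizon-free bounds whose exponents are sharp for fully actuated systems. We also give a rounded iteration that returns an exact LDM from inexact regressions and approximates the maximal LDM at the optimal rate. None of these bounds needs a discount or a recoverability coefficient.

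## 1 Introduction

Learned models are reliable near their training data, so a controller that uses them should stay there. Checking the density of the current state and action is not enough, because a familiar action can make a later departure unavoidable. Kang et al. (2022) addressed this with the LDM, a function whose level sets are control-invariant and lie inside level sets of the data density.

An LDM must satisfy its defining inequalities at every point, whereas regression controls only an average error. What remains of the infinite-horizon guarantee after learning? The bound stated by Kang et al. for a discount $\gamma<1$ decays like $c^{\gamma^{-t}}$. Their undiscounted bound needs a further settling assumption. Both involve a recoverability coefficient $R$, and both concern only probability mass functions.

We give guarantees that do not depend on time. They rest on the observation that a trajectory which stays in-distribution must return to a state it has visited, or close to one. It can then repeat the loop, so only the errors made before the first return matter.

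The table shows the density that can be maintained forever from a point certified at level $c$. It takes the density model to be exact and $\gamma=1$. Here $n$ is the state dimension and $d$ is the state-action dimension.

| Learned function | Countable spaces | Continuous spaces |
|---|---|---|
| Any function with average violation $\varepsilon$ (Theorem 1) | $c-\varepsilon$ | $c-C\varepsilon^{1/(d+1+nd)}$ |
| Fitted iteration (Theorem 2) | $\sqrt{c^2-2\varepsilon}$ | $c-C\varepsilon^{1/((d+1)(n+1))}$ |
| Rounded iteration (Theorem 3) | $c$; within $4\varepsilon$ of the maximal LDM | $c$; within $C\varepsilon^{1/(d+1)}$ of the maximal LDM |

The first row extends the invariance theorem of Kang et al., which is the case $\varepsilon=0$. The second replaces their error bounds for fitted iteration, and the third improves on that algorithm. Theorem 4 gives a matching lower bound for each entry.

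## 2 Related Works

Error bounds for fitted value iteration usually rely on discounting and concentrability (Munos & Szepesvári, 2008). Liu et al. (2020b) replace concentrability by a threshold on the data density, but their bounds grow with the effective horizon. Learned safety values are commonly discounted (Fisac et al., 2019), and residual bounds for barrier-value functions grow with the time to go (Hess et al., 2026). Han et al. (2026) apply LDMs to test-time adaptation, with a finite-horizon probabilistic guarantee.

The closest work to our rounded iteration is Wang & Zhang (2026). They threshold a learned classifier at each step of the viability recursion of Saint-Pierre (1994). Given pointwise error bounds and a margin on the behavior policy, their sets lie between a behavior-supported invariant set and the $k$-step viability kernel for every $k$. The idea that thresholding stops errors from accumulating is therefore not ours. We use it with average errors and at all density levels, and we prove finite termination, exact invariance and an optimal rate.

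Several tools come from control and dynamical systems. Our stopping rule adapts the inner approximation scheme of Rungger & Tabuada (2017) for known linear systems. Absorbing small jumps by incremental stability is standard in symbolic control (Pola et al., 2008), and closing a near-loop is a form of shadowing (Bowen, 1975). Volume arguments that turn rare violations into regional guarantees appear in Liu et al. (2020a) and Koochakzadeh & Makin (2026). Those two works use a strict decrease margin, which LDMs do not have.

## 3 Problem Formulation

We write $z=(s,a)$ and consider deterministic dynamics $s_{t+1}=f(z_t)$. The data have density $P$ with respect to a measure $\mu$. We write $\|g\|_1=\int|g|\,d\mu$ and $\|g\|_P=\int|g|P\,d\mu$. There are two settings.

- **Discrete.** The spaces are countable, $\mu$ is counting measure, and $f$ is arbitrary.
- **Continuous.** States lie in $\mathbb R^n$ and actions in $\mathbb R^m$, each with a norm. We put $d=n+m$ and $|z|=\max\{|s|,|a|\}$, and $\mu$ is Lebesgue measure.

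We are given a density model $p=e^{-E}$ with $p\le\lambda P$ for some $\lambda\ge1$. Thus $\|p\|_1\le\lambda$, and $p(z)\ge c$ implies $P(z)\ge c/\lambda$. The assumption $|E+\log P|\le\epsilon_p$ of Kang et al. gives $\lambda=e^{\epsilon_p}$.

The following assumptions concern only the continuous setting.

**Assumption 1 (Regularity; in force throughout).** The model $p$ is $L$-Lipschitz and vanishes for $|z|>D$. The dynamics and the fitted functions ($Q$ in Theorem 1, $Q_k$ in Theorem 2, $q_k$ in Theorem 3) are Lipschitz with fixed constants. All residuals below are then $L'$-Lipschitz for a fixed $L'$.

**Assumption 2 (Tracking; used where stated).** There are $\kappa\ge1$ and $\theta\in[0,1)$ such that, for all $s,\bar s,\bar a$, some action $a$ satisfies
$$|a-\bar a|\le\kappa|s-\bar s|,\qquad |f(s,a)-f(\bar s,\bar a)|\le\theta|s-\bar s|.$$

Assumption 2 holds for contracting systems, for $f(s,a)=F(s)+a$ with $F$ Lipschitz, and, in a suitable norm, for every stabilizable linear system.

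Let $N(r)\le(1+2D/r)^n$ be the largest number of states of norm at most $D$ with pairwise distances at least $r$. The letter $C$ denotes constants that depend only on the dimensions, the norms and the constants above. Throughout, $0<\varepsilon\le1$.

## 4 Background on LDMs

Kang et al. work with a negative log-density $G$ and the backup
$$\mathcal TG(z)=\max\{E(z),\ \gamma\min_{a'}G(f(z),a')\}.$$
We use the density scale $Q=e^{-G}$. With $V_Q(s)=\max_aQ(s,a)$, the backup becomes
$$\mathcal B_\gamma Q=\min\{p,\ (V_Q\circ f)^\gamma\},\qquad \mathcal B=\mathcal B_1 .$$
Maxima over actions are attained for all learned functions below. This follows from summability, from continuity and compact support, or from the function taking finitely many values.

**Definition 1 (LDM).** A function $0\le Q\le p$ is an LDM if for every $z$ some $a'$ satisfies $Q(f(z),a')\ge Q(z)$.

We omit the continuity requirement of the original definition, which plays no part in invariance. The invariance theorem (Kang et al., Theorem 5.3) says that each set $\{Q\ge c\}$ is control-invariant and contained in $\{p\ge c\}$. Every LDM is therefore bounded by the *maximal LDM*
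$$Q^\star(z_0)=\sup_{a_1,a_2,\dots}\ \inf_{t\ge0}p(z_t),$$
which satisfies $\mathcal BQ^\star=Q^\star$.

For fitted iterates $G_k$ with $G_0=E$, let $\epsilon_{\rm ls}=\max_k\|G_{k+1}-\mathcal TG_k\|_P$. Let $R$ be the supremum of $P(z_t)/P(z_0)$ over trajectories with $P(z_0)>0$, and let $G^\star_\gamma$ be the fixed point of $\mathcal T$. Their Proposition 8.2 states that
$$\|G_K-G_\gamma^\star\|_P\le\frac{R\epsilon_{\rm ls}}{1-\gamma}+\gamma^K\|E-G_\gamma^\star\|_\infty .\tag{1}$$
For discrete $P$ and $K\to\infty$, their Proposition 8.5 states that $G_K(z_0)\le-\log c$ allows
$$\log P(z_t)\ge\gamma^{-t}\Big(\log c-\frac{R\epsilon_{\rm ls}e^{\epsilon_p}}{c(1-\gamma)}\Big)-\epsilon_p .\tag{2}$$

## 5 Approximate Lyapunov Density Models

A $P$-weighted error on the log scale controls an *unweighted* error on the density scale. This is what lets us avoid a change of measure. We treat the difference of two infinite values as zero.

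**Lemma 1.** Let $Y\ge E$ be a target, let $F$ be any fit, and let $G=\max\{F,E\}$. Then $\|e^{-G}-e^{-Y}\|_1\le\lambda\|F-Y\|_P$. Likewise, for $\gamma=1$, $G\ge E$ and $Q=e^{-G}$, we have $\|(Q-\mathcal BQ)_+\|_1\le\lambda\|(\mathcal TG-G)_+\|_P$.

We therefore state our hypotheses in terms of an error $\varepsilon$ on the density scale. One may always take $\varepsilon=\lambda\epsilon_{\rm ls}$. With $\omega$ the volume of the unit ball in $\mathbb R^d$, define
$$\eta=\varepsilon\ \ \text{(discrete)},\qquad \eta=\big((d+1)L'^{\,d}\varepsilon/\omega\big)^{1/(d+1)}\ \ \text{(continuous)}.$$

**Lemma 2.** A residual $\xi$ with $\|\xi\|_1\le\varepsilon$ satisfies $|\xi|\le\eta$ everywhere. In the continuous setting, $\sum_j|\xi(z_j)|^{d+1}\le\eta^{d+1}$ for any points with pairwise distances at least $2\eta/L'$.

Adding up these bounds over time would lose $t\eta$. The next theorem, proved in Appendix A, shows that the loss stays bounded.

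**Theorem 1.** Let $0\le Q\le p$ and $\|(Q-\mathcal BQ)_+\|_1\le\varepsilon$.

(a) In the discrete setting, from any $z_0$, a fixed deterministic policy that is greedy for $Q$ keeps $p(z_t)\ge Q(z_0)-\varepsilon$ for all $t$.

(b) In the continuous setting, under Assumption 2, some trajectory from $z_0$ keeps $p(z_t)\ge Q(z_0)-C\varepsilon^{1/(d+1+nd)}$ for all $t$.

Part (b) needs some condition like Assumption 2. For $f(s,a)=s+\zeta e$ with $|e|=1$ and $\zeta>0$, the function $Q=p$ has violation $O(\zeta)$. Yet every trajectory leaves the support, so $Q^\star\equiv0$.

## 6 Learning LDMs from Data

We study two procedures. The first is the fitted iteration of Kang et al., with each fit $F$ replaced by $\max\{F,E\}$. They apply this clipping to the final iterate, and we apply it to all iterates. By Lemma 1, the result satisfies
$$Q_0=p,\qquad 0\le Q_k\le p,\qquad \|Q_{k+1}-\mathcal B_\gamma Q_k\|_1\le\varepsilon .\tag{3}$$

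Both the clipping and the change of scale are needed.

**Example 1.** For each $\gamma\in(0,1)$, there are two-state systems with $R=1$ and $\epsilon_{\rm ls}\to0$ on which (1) and (2) fail as stated. Bound (1) can fail even when every iterate is clipped.

The construction is in Appendix B. None of our proofs uses (1) or (2).

The second procedure uses the fact that the undiscounted backup takes only minima and maxima, and so preserves a grid of values. Rounding to that grid can remove a small error before it propagates. Let $h=3\eta$, and let $\lfloor x\rfloor$ denote the largest integer multiple of $h$ that is at most $x$.

> **Algorithm 1: Rounded LDM iteration.**
> The inputs are $\eta$ and, in the continuous setting, a slope $\Lambda>0$. Set $Q_0=\lfloor p\rfloor$ and write $V_k=V_{Q_k}$. For $k=0,1,\dots$:
>
> 1. In the discrete setting, set $H_k=V_k^-=V_k$. In the continuous setting, set
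> $$H_k(s)=\inf_{s'}\{V_k(s')+\Lambda|s-s'|\},\qquad V_k^-(s)=\inf_{|s'-s|<\eta/\Lambda}V_k(s').$$
> 2. Fit the target $y_k=\min\{p,\ H_k\circ f+\eta\}$ and clip, obtaining $0\le q_{k+1}\le p$.
> 3. Set $Q_{k+1}=\min\{Q_k,\lfloor q_{k+1}\rfloor\}$.
> 4. If $V_{k+1}\ge V_k^-$ everywhere, return $\widehat Q=Q_{k+1}$.

The dynamics enter only through the successor states in the dataset. The envelope $H_k$ is $\Lambda$-Lipschitz, so the targets remain regular despite the rounding; $L'$ may depend on $\Lambda$. Step 2 can be run on the log scale, since $-\log y_k$ is finite wherever $E$ is.

## 7 Control with LDMs

We consider two ways to act with a learned LDM.

**MPC with an LDM constraint.** A planner optimizes any objective, subject to $Q(s_t,a_t)\ge c$ for the action it executes. If $Q$ is an exact LDM, feasibility at one step implies feasibility at the next. An approximate LDM need not have this property.

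**Greedy control with replay.** Given $Q_0,\dots,Q_K$ and $z_0$, choose $a_t$ to maximize $Q_{K-t}(s_t,\cdot)$ until a state first repeats. Afterwards, repeat the actions of the loop. This controller needs no dynamics model. In the continuous setting, we wait for a return within distance $r$ and follow the loop with the feedback of Assumption 2.

## 8 Theoretical Analysis

We ask what each learning procedure guarantees over an infinite trajectory, and whether any procedure could do better. Proofs are in Appendix C.

### 8.1 Error Bound of Fitted Iteration

**Theorem 2.** Let the iterates satisfy (3).

(a) In the discrete setting, let $\gamma\in(0,1]$ and $Q_K(z_0)\ge c>0$. Suppose that
$$c'=\sqrt{c^2-2\lambda(\varepsilon+1-\gamma)}>0\qquad\text{and}\qquad K\ge\lambda/c'.$$
Then greedy control with replay keeps $p(z_t)\ge c'$ for all $t$. Moreover, for $\gamma=1$ and $K=\lceil\sqrt{\lambda/\varepsilon}\,\rceil$,
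$$\|Q_K-Q^\star\|_\infty\le2\sqrt{\lambda\varepsilon}.$$

(b) In the continuous setting, let Assumption 2 hold, and let $\gamma=1$, $r=\varepsilon^{1/((d+1)(n+1))}$ and $K\ge N(r)$. From every $z_0$, some trajectory keeps $p(z_t)\ge Q_K(z_0)-Cr$ for all $t$. Moreover, for $K=N(r)$,
$$\|Q_K-Q^\star\|_\infty\le Cr.$$

In the notation of (2), part (a) gives
$$P(z_t)\ \ge\ \sqrt{e^{-2\epsilon_p}c^2-2\epsilon_{\rm ls}-2(1-\gamma)}\qquad\text{for all }t,$$
whenever the radicand is positive and $K$ is large enough. The coefficient $R$, the factor $\gamma^{-t}$ and the factor $1/(1-\gamma)$ are all absent. The bound is best at $\gamma=1$, where it needs no settling assumption.

### 8.2 Error Bound of Rounded Iteration

Call an LDM $Q^\circ$ *$\rho$-robust* if, whenever $|s'-f(z)|\le\rho$, some $a'$ satisfies $Q^\circ(s',a')\ge Q^\circ(z)$.

**Theorem 3.** Suppose $\|q_{k+1}-y_k\|_1\le\varepsilon$ at every step of Algorithm 1.

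(a) The algorithm returns an exact LDM $\widehat Q$. It uses at most $1+\lambda/h$ regressions in the discrete setting, and at most $1+N(\eta/\Lambda)\|p\|_\infty/h$ in the continuous setting.

(b) In the discrete setting, $Q^\star-4\varepsilon\le\widehat Q\le Q^\star$.

(c) In the continuous setting, $\widehat Q\ge Q^\circ-4\eta$ for every $(\|p\|_\infty/\Lambda)$-robust LDM $Q^\circ$. If Assumption 2 holds and $\Lambda\ge2\kappa L$, then
$$Q^\star-\frac{7\eta}{1-\theta}\le\widehat Q\le Q^\star .$$

Exact invariance does not need Assumption 2. That assumption serves only to bound the conservatism of the output.

**Corollary 1.** Let $V_{\widehat Q}(s_0)\ge c>0$. Any controller subject to $\widehat Q(s_t,a_t)\ge c$ is feasible at every step and keeps $P(z_t)\ge c/\lambda$ forever. Suppose also that the one-step reward prediction error at $z$ is at most $\epsilon_r/\sqrt{P(z)}$. Then for $\gamma<1$, the discounted sum of these errors over any horizon is at most $\epsilon_r\sqrt{\lambda/c}/(1-\gamma)$.

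This follows from Definition 1 by induction and a geometric sum. Under the same reward assumption, the bound in Corollary 8.6 of Kang et al. grows linearly with the horizon.

### 8.3 Lower Bounds

A *regression learner* knows $p$ and accesses $f$ only through queries. It submits a function $H\ge0$ of the state, which must be $\Lambda$-Lipschitz in the continuous setting. It receives some $0\le q\le p$ with $\|q-\min\{p,H\circ f\}\|_1\le\varepsilon$. Queries may be adaptive and unlimited in number. Both undiscounted procedures above are of this form.

**Theorem 4.** Let $p=P$ and $\gamma=1$. Each statement below holds along a sequence $\varepsilon\to0$. The continuous instances satisfy Assumptions 1 and 2 with fixed constants.

(a) There are discrete instances of Theorem 1 with $Q(z_0)-Q^\star(z_0)\ge(1-o(1))\varepsilon$. For every $K$, there are discrete instances of Theorem 2 with
$$Q_K(z_0)^2-Q^\star(z_0)^2\ge(2-o(1))\varepsilon,\qquad Q_K(z_0)-Q^\star(z_0)\ge\sqrt{\varepsilon/6}.$$

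(b) Let $m\ge n$. There are continuous instances of Theorem 1 with $Q(z_0)-Q^\star(z_0)\ge\varepsilon^{1/(d+1+nd)}/C$. For every $K$, there are continuous instances of Theorem 2 with $Q_K(z_0)-Q^\star(z_0)\ge\varepsilon^{1/((d+1)(n+1))}/C$.

(c) Every regression learner has worst-case uniform error for $Q^\star$ at least $\varepsilon/2$ in the discrete setting, and at least $(\varepsilon/\Lambda)^{1/(d+1)}/C$ in the continuous setting.

Parts (a) and (b) hold even when $\varepsilon$ bounds the $P$-weighted error on the log scale.

Thus the rate of Algorithm 1 is optimal. In the worst case, no choice of stopping time lets fitted iteration match it.

## 9 Discussion and Future Work

Average regression accuracy is enough for an infinite-horizon guarantee, and a rounding step recovers the exact invariance that motivates LDMs.

Our results assume deterministic dynamics and exact optimization over actions. Algorithm 1 also needs an upper bound on the regression error, an envelope computation and a global stopping test, and we have not evaluated it empirically. Theorem 4(c) shows that the dependence on dimension cannot be removed under Lipschitz assumptions alone. We leave open stochastic dynamics, and the sharp exponents in Theorems 1(b) and 2(b) when $m<n$.

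## A Appendix to Section 5

### A.1 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* The map $x\mapsto e^{-x}$ is decreasing and $p(z)$-Lipschitz on $[E(z),\infty)$. Since $Y\ge E$, clipping gives $|G-Y|\le|F-Y|$. Hence $|e^{-G}-e^{-Y}|\le\lambda P|F-Y|$ pointwise. In the same way, $(Q-\mathcal BQ)_+\le\lambda P(\mathcal TG-G)_+$. Integrate both inequalities. ∎

*Proof of Lemma 2.* The discrete case is immediate. In the continuous case, $|\xi(z)|\ge(|\xi(z_j)|-L'|z-z_j|)_+$. The right side is positive only on an open ball of radius $|\xi(z_j)|/L'$, and its integral is
$$\frac{\omega|\xi(z_j)|^{d+1}}{(d+1)L'^{\,d}} .$$
Using one point gives $|\xi|\le\eta$. For points at distance at least $2\eta/L'$, the balls are then disjoint and the integrals add. ∎

### A.2 Closing a Loop

**Lemma 3.** Let Assumption 2 hold. Suppose a trajectory has $p(z_j)\ge c$ for $j<t$, and $|s_t-s_i|\le r$ for some $i<t$. Then some trajectory from $z_0$ keeps $p\ge c-\kappa Lr/(1-\theta)$ forever.

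*Proof.* Let $(\bar z_\tau)$ be the sequence $z_0,\dots,z_{t-1}$ followed by infinitely many copies of $z_i,\dots,z_{t-1}$. Then $|f(\bar z_\tau)-\bar s_{\tau+1}|\le r$ for all $\tau$.

Start at $z_0$ and track $(\bar z_\tau)$ with the actions of Assumption 2. The state error satisfies $e_0=0$ and $e_{\tau+1}\le\theta e_\tau+r$, so $e_\tau\le r/(1-\theta)$. The state-action error is at most $\kappa e_\tau$, and $p$ is $L$-Lipschitz. ∎

### A.3 Proof of Theorem 1

Put $\xi=(Q-\mathcal BQ)_+$. Along a greedy trajectory,
$$Q(z_{j+1})=V_Q(f(z_j))\ge\mathcal BQ(z_j)\ge Q(z_j)-\xi(z_j).\tag{4}$$

(a) Fix $t$, and let $\tau$ be the first index with $z_\tau=z_t$. Each $z_{j+1}$ is a fixed function of $z_j$. A repetition among $z_0,\dots,z_\tau$ would therefore produce an earlier occurrence of $z_\tau$, so these points are distinct. By (4),
$$p(z_t)\ge Q(z_\tau)\ge Q(z_0)-\sum_{j<\tau}\xi(z_j)\ge Q(z_0)-\varepsilon .$$

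(b) Let $r=\max\{2\eta/L',\ \varepsilon^{1/(d+1+nd)}\}$ and $\Delta=N(r)^{d/(d+1)}\eta$. If $Q(z_0)\le\Delta$, the bound below is trivial, so assume $Q(z_0)>\Delta$.

Suppose $s_0,\dots,s_{t-1}$ have norm at most $D$ and pairwise distances at least $r$. Then $t\le N(r)$. Lemma 2 and Hölder's inequality give $\sum_{j<t}\xi(z_j)\le\Delta$. By (4), $Q(z_j)\ge Q(z_0)-\Delta>0$ for all $j\le t$, and in particular $|s_t|\le D$.

By induction, there is a first time $t\le N(r)$ at which $s_t$ is within distance $r$ of an earlier state, and $p\ge Q(z_0)-\Delta$ up to that time. Lemma 3 gives a trajectory with
$$\inf_t p(z_t)\ge Q(z_0)-\Delta-\frac{\kappa Lr}{1-\theta}.$$
Finally, $\eta\le C\varepsilon^{1/(d+1)}$ and $N(r)\le Cr^{-n}$. Hence both $r$ and $\Delta$ are at most $C\varepsilon^{1/(d+1+nd)}$. ∎

## B Appendix to Section 6

*Construction for Example 1.* Take one action and two states, with $f(1)=f(2)=2$. Let $P=(1-x,x)$, $E=-\log P$ and $\ell=\log(1/x)$. For small $x$, we have $R=1$ and $G^\star_\gamma=(\gamma\ell,\ell)$.

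Let $G_1=(\gamma\ell,0)$ and $G_k=(E(1),0)$ for $k\ge2$. Each iterate matches its target at state 1. It is therefore a least-squares fit on any dataset that misses state 2, and $\epsilon_{\rm ls}=x\ell$.

Let $K\to\infty$ and then $x\to0$. The right side of (1) tends to zero, while its left side is at least $(1-x)(\gamma\ell-E(1))\to\infty$. State 1 is certified at level $c=1-x$, even after clipping the final iterate. At $t=1$, the right side of (2) tends to zero, while $\log P(z_1)=-\ell\to-\infty$.

For clipped iterates, put $M=\ell+x^{-1/2}$. Let $G_1=(\gamma\ell,M)$ and $G_k=(\gamma M,M)$ for $k\ge2$. Then $\epsilon_{\rm ls}\le\sqrt x$, while $\|G_K-G_\gamma^\star\|_P\ge(1-x)\gamma x^{-1/2}$. ∎

## C Appendix to Section 8

### C.1 Proof of Theorem 2

From $z_0$, choose $a_j$ to maximize $Q_{K-j}(s_j,\cdot)$ for $1\le j\le K$. Put $v_j=Q_{K-j}(z_j)\le p(z_j)$. By (3) and Lemma 2, $v_j\le v_{j+1}^\gamma+\eta$. Since $x^\gamma\le\gamma x+1-\gamma\le x+1-\gamma$ for $x\ge0$,
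$$v_{j+1}\ge v_j-\eta_\gamma,\qquad \eta_\gamma=\eta+1-\gamma .\tag{5}$$

For $\gamma=1$, the operator $\mathcal B$ is monotone, fixes $Q^\star$, and is nonexpansive in the uniform norm. As $Q_0\ge Q^\star$, induction gives
$$Q_K\ge Q^\star-K\eta .\tag{6}$$

(a) Let $u_0=c$ and $u_{j+1}=\min\{u_j,v_{j+1}\}$. Then $0\le u_j\le p(z_j)$, and (5) gives $0\le u_j-u_{j+1}\le\eta_\gamma$. Therefore
$$u_j^2-u_{j+1}^2\le2\eta_\gamma\,p(z_j).$$
If $t\le K$ and $s_0,\dots,s_{t-1}$ are distinct, then $\sum_{j<t}p(z_j)\le\lambda$. Summing gives $u_t^2\ge c^2-2\lambda\eta_\gamma$. Since $u_j$ is nonincreasing, $p(z_j)\ge c'$ for all $j\le t$.

If $s_0,\dots,s_K$ were all distinct, we would get $(K+1)c'\le\lambda$, contrary to $K\ge\lambda/c'$. So a state repeats by time $K$. Replay then visits only pairs with $p\ge c'$.

Now let $\gamma=1$, and apply this with $c=Q_K(z_0)$. Either $c^2\le2\lambda\varepsilon+(\lambda/K)^2$, or $c^2\le2\lambda\varepsilon+Q^\star(z_0)^2$. For $K=\lceil\sqrt{\lambda/\varepsilon}\,\rceil$, both cases give $Q_K\le Q^\star+\sqrt{3\lambda\varepsilon}$. In the other direction, (6) loses at most $K\varepsilon\le2\sqrt{\lambda\varepsilon}$.

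(b) Write $N=N(r)$. Since $\eta\le Cr^{n+1}$, we have $N\eta\le Cr$. If $v_0\le N\eta$, the first claim is trivial.

Otherwise, (5) gives $p(z_j)\ge v_0-N\eta>0$ for $j\le N$. The $N+1$ states $s_0,\dots,s_N$ then have norm at most $D$, so two of them are within distance $r$. Lemma 3 gives a trajectory with
$$\inf_t p(z_t)\ge v_0-N\eta-\frac{\kappa Lr}{1-\theta}\ge v_0-Cr .$$
In particular $Q_K\le Q^\star+Cr$. For $K=N$, (6) gives the reverse bound. ∎

### C.2 Proof of Theorem 3

By Lemma 2,
$$\min\{p-\eta,\ H_k\circ f\}\ \le\ q_{k+1}\ \le\ H_k\circ f+2\eta .\tag{7}$$
The functions $Q_k$ are nonincreasing in $k$, lie between $0$ and $p$, and take values in $h\mathbb Z$.

**Invariance.** Let $g=Q_{k+1}(z)$. By (7), $H_k(f(z))\ge g-2\eta$.

In the discrete setting, this gives $V_k(f(z))>g-h$. In the continuous setting, every $s'$ with $|s'-f(z)|<\eta/\Lambda$ satisfies
$$V_k(s')\ge H_k(f(z))-\Lambda|s'-f(z)|>g-h .$$
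All these values are multiples of $h$, so in both settings $V_k^-(f(z))\ge g$. When the algorithm stops, it follows that $V_{k+1}(f(z))\ge g$. Thus $\widehat Q$ is an LDM, and $\widehat Q\le Q^\star$.

**Termination.** In the discrete setting, each round that does not stop lowers $\sum_zQ_k(z)\le\lambda$ by at least $h$.

In the continuous setting, each such round has a state $x_k$ with $g_k:=V_k^-(x_k)>V_{k+1}(x_k)$. Here $|x_k|\le D$, and $g_k$ is a positive multiple of $h$ that is at most $\|p\|_\infty$.

Suppose $k<k'$ and $g_k=g_{k'}$. Then $V_{k'}(x_k)\le V_{k+1}(x_k)<V_{k'}^-(x_{k'})$, which forces $|x_k-x_{k'}|\ge\eta/\Lambda$. Each value of $g_k$ therefore occurs at most $N(\eta/\Lambda)$ times. This proves (a).

**Comparison with another LDM.** In the discrete setting, let $Q^\circ=Q^\star$. This is an LDM, because $Q^\star(s,\cdot)$ is summable and so attains its maximum. In the continuous setting, let $Q^\circ$ be a $(\|p\|_\infty/\Lambda)$-robust LDM.

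We show by induction that $Q_k\ge\lfloor Q^\circ-\eta\rfloor$. This holds for $k=0$. Assume it for $k$, fix $z$, and let $g=\lfloor Q^\circ(z)-\eta\rfloor$.

In the discrete setting, $H_k(f(z))=V_k(f(z))\ge g$. In the continuous setting, $V_k(s')\ge g$ whenever $|s'-f(z)|\le\|p\|_\infty/\Lambda$. All other $s'$ have $\Lambda|s'-f(z)|\ge g$ and $V_k(s')\ge0$. So again $H_k(f(z))\ge g$.

Since $p(z)-\eta\ge g$, (7) gives $q_{k+1}(z)\ge g$, and hence $Q_{k+1}(z)\ge g$. Thus $\widehat Q\ge Q^\circ-\eta-h$. This proves (b) and the first claim of (c).

**Comparison under tracking.** Fix a trajectory $(\bar z_t)$ with $\inf_tp(\bar z_t)\ge c$. Define
$$\beta=\kappa L,\qquad r_0=\frac{2h}{\Lambda(1-\theta)},\qquad \varphi(x)=\lfloor c-\eta-\beta\max\{x,r_0\}\rfloor .$$
The function $\varphi$ is nonincreasing. Let $a_t(s)$ be an action given by Assumption 2 for $(s,\bar s_t,\bar a_t)$. We claim that for all $k,t,s$,
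$$Q_k(s,a_t(s))\ge\varphi(|s-\bar s_t|).\tag{8}$$

Write $x=|s-\bar s_t|$, $X=\max\{x,r_0\}$ and $z=(s,a_t(s))$. Then $p(z)\ge c-\beta x\ge\varphi(x)+\eta$, which proves (8) for $k=0$.

Assume (8) for $k$. Take any $s'$ and put $u=|s'-f(z)|$. Since $|s'-\bar s_{t+1}|\le\theta X+u$, we have $V_k(s')\ge\varphi(\theta X+u)$. There are two cases.

- If $u\le(1-\theta)r_0$, then $\theta X+u\le X$. So $V_k(s')\ge\varphi(X)=\varphi(x)$.
- If $u>(1-\theta)r_0$, then $h\le\Lambda u/2$. Also $\beta\le\Lambda/2$. So $V_k(s')\ge\varphi(X+u)\ge\varphi(x)-\beta u-h\ge\varphi(x)-\Lambda u$.

Hence $H_k(f(z))\ge\varphi(x)$. By (7), $q_{k+1}(z)\ge\varphi(x)$, and (8) follows for $k+1$.

At $t=0$ and $s=\bar s_0$, the tracking action is $\bar a_0$. Using $\beta r_0\le h/(1-\theta)$,
$$\widehat Q(\bar z_0)\ge\varphi(0)\ge c-\eta-\frac{h}{1-\theta}-h\ge c-\frac{7\eta}{1-\theta}.$$
Take the supremum over trajectories from $\bar z_0$. ∎

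### C.3 Proof of Theorem 4(a)

Take one action and states $j=M,\dots,2M$, with
$$f(j)=\max\{j-1,M\},\qquad P(j)=j\Delta,\qquad \Delta=\frac{2}{3M(M+1)} .$$
Let $z_0=2M$. Then $p(z_0)=2M\Delta$ and $Q^\star(z_0)=M\Delta$. For $j>M$, using the value $j\Delta$ at state $j$ in place of $(j-1)\Delta$ has weighted log error
$$j\Delta\log\frac j{j-1}\le\Delta(1+1/M).$$

For Theorem 1, take $Q=p$. Its total violation is at most $\varepsilon=M\Delta(1+1/M)$, and $Q(z_0)-Q^\star(z_0)=M\Delta$.

For Theorem 2, fix $K$ and put $j_k=2M-K+k$. Let $Q_k=\mathcal BQ_{k-1}$, except that $Q_k(j_k)=p(j_k)$ whenever $j_k>M$. At such a step, $Q_{k-1}(j_k-1)=p(j_k-1)$. This holds because $k=1$, or because of the previous modification, or because $j_k-1=M$ is a fixed state.

Each step therefore has error at most $\varepsilon=\Delta(1+1/M)$, and $Q_K(z_0)=2M\Delta$. Direct computation gives
$$Q_K(z_0)^2-Q^\star(z_0)^2=2\varepsilon\Big(\frac M{M+1}\Big)^2,\qquad Q_K(z_0)-Q^\star(z_0)=\frac M{M+1}\sqrt{\frac{2\varepsilon}3}.$$
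Let $M\to\infty$. ∎

### C.4 Proof of Theorem 4(b)

**The system.** Use maximum norms, and let $1/r\ge8$ be an integer. List the grid $r\mathbb Z^n\cap[0,1]^n$ in a back-and-forth order $x_1,\dots,x_J$, with consecutive points at distance $r$ and $x_J=0$. Then $r^{-n}\le J\le(2/r)^n$. Put $x_{J+1}=-re_1$.

On the closed ball of radius $r/4$ about $x_j$, let $F$ equal $x_{\min\{j+1,J+1\}}$. For $s,s'$ in distinct balls $i,j$,
$$|F(s)-F(s')|\le|x_i-x_j|+2r\le3|x_i-x_j|\le6|s-s'| .$$
A real-valued Lipschitz function on a subset of a metric space extends to the whole space with the same constant (McShane, 1934). Applying this to each coordinate extends $F$ to a 6-Lipschitz map on $\mathbb R^n$.

Let $\Pi a$ denote the first $n$ coordinates of $a$, and define
$$f(s,a)=F(s)+\Pi a,\qquad P(s,a)=b\,\big(1-\operatorname{dist}(s,[0,1]^n)-|a|\big)_+ ,$$
where $b$ is the normalizing constant. Then $f$ is 7-Lipschitz and $p=P$ is $2b$-Lipschitz. Assumption 2 holds with $\kappa=6$ and $\theta=0$, using $a=\bar a+(F(\bar s)-F(s),0)$.

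Put $\zeta_j=(x_j,0)$ and $z_0=\zeta_1$. Zero actions show that $Q^\star(\zeta_j)\ge b(1-r)$ for all $j\le J+1$. A trajectory from $z_0$ either uses an action with $|a|>r/4$, or visits the balls in order and reaches the last one. In the last ball, the distance to the cube is at least $3r/4$. Hence
$$Q^\star(z_0)\le b(1-r/4).\tag{9}$$

**The errors.** For $j\le J$, let $w_j(z)=b\,(r^{n+1}-|z-\zeta_j|)_+$. These bumps have disjoint supports, and $\|w_j\|_1\le Cr^{(n+1)(d+1)}$. For a sum $w$ of distinct bumps, define
$$\mathcal B^wQ=\min\{p,\ V_Q\circ f+w\},\qquad\text{so that}\qquad 0\le\mathcal B^wQ-\mathcal BQ\le w .$$

Consider any sequence obtained from $Q_0=p$ by applying such operators. It has three properties.

1. *It is uniformly Lipschitz.* The tracking action leaves $f$ unchanged and moves $z$ by at most $6|s-\bar s|$. Since $p$ and $w$ are $2b$-Lipschitz, each $V_{Q_k}$ is $12b$-Lipschitz. So each $Q_k$ is $85b$-Lipschitz.
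2. *It stays above $Q^\star$.* This follows from monotonicity of $\mathcal B$.
3. *Its weighted log error is at most $2\|w\|_1$.* On the support of $w_j$, we have $|f(z)-x_{j+1}|\le r^2$. Properties 1 and 2 give $V_{Q_k}(f(z))\ge b(1-r-12r^2)\ge b/2$, and also $p(z)\ge b/2$. Thus $\mathcal BQ_k\ge P/2$ there, so $P\log(\mathcal B^wQ_k/\mathcal BQ_k)\le2w$. Elsewhere the two backups agree.

If $w$ includes $w_j$, then
$$\mathcal B^wQ(\zeta_j)\ge\min\{b,\ Q(\zeta_{j+1})+br^{n+1}\}.\tag{10}$$

**Fitted iteration.** Fix $K$. At step $k$, use $w=w_{K-k+1}$ if $K-k+1\le J$, and use $w=0$ otherwise.

If $K<J$, apply (10) repeatedly, starting from $Q_0(\zeta_{K+1})=b$. If $K\ge J$, start from $Q_{K-J}(\zeta_{J+1})\ge b(1-r)$ and use $Jr^{n+1}\ge r$. In both cases $Q_K(z_0)=b$.

The error at each step is at most $\varepsilon=Cr^{(n+1)(d+1)}$. By (9), the gap is at least $br/4$.

**A single function.** Use $w=\sum_jw_j$ at every step. The iterates decrease, are uniformly Lipschitz, and share a bounded support. They therefore converge uniformly to some $Q=\mathcal B^wQ$, which inherits properties 1–3.

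Applying (10) $J$ times gives $Q(z_0)=b$. The violation is at most
$$2\|w\|_1\le Cr^{(n+1)(d+1)-n}=Cr^{d+1+nd},$$
and the gap is again at least $br/4$. ∎

### C.5 Proof of Theorem 4(c)

In each setting, we give two systems $f_1,f_2$ for which the exact answers under $f_1$ are also admissible under $f_2$. The learner then has the same output on both. On one of them, it must err by at least half the difference between the maximal LDMs. For a randomized learner, this happens with probability at least $1/2$.

**Discrete setting.** Take one action and $P=(\varepsilon,1-\varepsilon,0)$. States 2 and 3 are fixed in both systems, while $f_1(1)=1$ and $f_2(1)=3$. For any query, the targets differ only at state 1, and by at most $p(1)=\varepsilon$. The values of $Q^\star(1)$ are $\varepsilon$ and $0$.

**Continuous setting.** Let $P(z)=b(1-|z|)_+$, with $b$ the normalizing constant. For a unit vector $e$ and $r\le1$, let
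$$f_1\equiv0,\qquad f_2(z)=\tfrac12(r-|z|)_+\,e .$$
Both systems satisfy Assumption 2 with $a=\bar a$, $\kappa=1$ and $\theta=1/2$.

The answer $\min\{p,H(0)\}$ is $b$-Lipschitz and exact for $f_1$. Under $f_2$, its error is at most
$$\frac\Lambda2\int(r-|z|)_+\,dz=\frac{\Lambda\omega r^{d+1}}{2(d+1)} .$$
Choose $r$ so that this equals $\varepsilon$. Then $Q^\star(0)=b$ under $f_1$, while $Q^\star(0)\le b(1-r/2)$ under $f_2$. The learner's error is therefore at least $br/4\ge(\varepsilon/\Lambda)^{1/(d+1)}/C$. ∎
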